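\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}

\begin{document}

\title{\bf Heteroscedasticity under an unknown transformation: exact minimax power and optimal rank tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing whether some monotone transformation of the response yields a homoscedastic nonparametric regression model, against the alternative $\Lambda(Y)=m(X)+\sigma(X)\eps$ with unknown $\Lambda$, $m$ and $\sigma$. First, we determine the asymptotic minimax power as a function of $\rho=\sd(\sigma(X))/\sd(m(X))$, including the constant. On a known scale heteroscedasticity is detected at polynomial rates. On an unknown scale and with normal errors, the minimax power stays at the level up to $\rho\sim(2\log n)^{-1/2}$ and then jumps to one, whatever the dimension and the H\"older exponent. In general the boundary is governed by the tail of the error distribution. Second, we construct a rank test with finite-sample level that attains the boundary, up to an iterated logarithm in the sample size, without knowledge of the error distribution. The same test shows that the unknown transformation hides only one direction: the part of $\sigma$ that is not linear in $m$ is detected at the rate that is optimal on a known scale.
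\end{abstract}

\noindent{\bf Key words:} detection boundary, double cancellation, extreme value index, location-scale model, minimax testing, rank test, transformation model

\medskip
\noindent{\bf AMS 2020 classification:} 62G10, 62G08, 62G20, 62G32, 62C20

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample from the distribution of a $d$-dimensional covariate $X$ and a real response $Y$. A classical reason for transforming the response is to arrive at a model
\begin{equation}\label{hom}
h(Y)=g(X)+\xi,\qquad \xi\perp X,
\end{equation}
in which the covariate affects only the location. Here $h$ is increasing and $\perp$ denotes independence. If no transformation achieves this, one may let the scale vary too and fit
\begin{equation}\label{het}
\Lambda(Y)=m(X)+\sigma(X)\eps,\qquad \eps\perp X.
\end{equation}
The choice between removing heteroscedasticity and modeling it is an old one, see Bartlett (1947), Box and Cox (1964) and Carroll and Ruppert (1988). It also arises in genetics, where unequal variances across genotypes may be an artefact of the scale (Sun {\it et al.}, 2013). We ask how much heteroscedasticity there must be before the data can show that no transformation removes it.

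Model (\ref{hom}) was estimated by Linton, Sperlich and Van Keilegom (2008) for parametric $h$ and by Chiappori, Komunjer and Kristensen (2015) for nonparametric $h$. Specification tests were given by Lewbel, Lu and Su (2015) and, for the form of $h$, by Kloodt, Neumeyer and Van Keilegom (2021). Neumeyer, Noh and Van Keilegom (2016) studied (\ref{het}) with parametric $\Lambda$ and proposed tests for the validity of both models; see also Hu\v{s}kov\'a, Meintanis and Pretorius (2019). Kloodt (2020) proved identification of a nonparametric $\Lambda$ in (\ref{het}). We know of no result on the best possible power of a test of (\ref{hom}) against (\ref{het}). On a known scale the question is well understood. Parametric heteroscedasticity is detected at the rate $n^{-1/2}$ (Bickel, 1978; Breusch and Pagan, 1979), and the minimax rates over H\"older classes are polynomial (Kotekal and Kundu, 2025).

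There is a sign that the unknown scale changes the problem. In the simulations of Neumeyer {\it et al.}\ (2016), the power of the test of (\ref{hom}) remains near the level under substantial heteroscedasticity and then rises abruptly. The authors note that this does not happen without a transformation, and they attribute it to a homoscedastic model that imitates the true one. An elementary identity, used for instance by Efron (1987), shows how good such an imitation can be. If $\sigma=1+am$ with $a>0$, then
\begin{equation}\label{ident}
1+a\Lambda(Y)=(1+am(X))(1+a\eps).
\end{equation}
Taking logarithms gives (\ref{hom}), except on the event $\{\eps\le-1/a\}$. This leaves open whether other forms of heteroscedasticity can be hidden, whether the exceptional event can be used when the transformation and the error distribution in (\ref{hom}) are both arbitrary, and how much information it carries.

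We answer these questions in two steps. First we show that the minimax power at level $\alpha$, against alternatives with $\sd(\sigma(X))\ge\rho\sd(m(X))$, $\Cov(m(X),\sigma(X))\ge0$ and $\Var(m(X))\ge v$, equals
$$\Phi\Big(\sqrt{c_\gamma\,v\,n\rho^2\,P(\eps\le-1/\rho)}-z_{1-\alpha}\Big)+o(1)$$
uniformly in $\rho$. Here $\Phi$ is the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. The constant $c_\gamma$ depends only on the extreme value index of $\eps$, and it equals $2/e$ for light tails. With normal errors the required sample size is thus of order $\rho^{-3}\exp(1/(2\rho^2))$. The logarithmic model suggested by (\ref{ident}) is not least favorable. To obtain the right order and constant we represent the conditional distribution functions as the flow of a vector field, and we modify the field near its zero.

Second, we give an explicit rank test of (\ref{hom}) that keeps its level for every $n$. It does not estimate the transformation and needs no resampling. It reaches the above boundary up to an iterated logarithm, and it detects every departure of $\sigma$ from a linear function of $m$ at the minimax rate of the problem without transformation. For covariates with finitely many values we obtain a necessary and sufficient condition for the detectability of a sequence of alternatives. The test checks the cancellation axioms of Luce and Tukey (1964), see also Levine (1970). It also uses the covariates of the most extreme responses, as Einmahl, de Haan and Zhou (2016) do for a different purpose.

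Section 2 states the minimax result and Section 3 presents the rank tests. In Section 4 we return to the simulation mentioned above. Appendix A lists the regularity conditions, Appendix B proves the main results, and Appendix C contains auxiliary results.

\section{The detection boundary}

\subsection{The hypotheses}

By a transformation we mean an increasing homeomorphism of $\R$. The distribution of $X$ is fixed. It either has a density on $[0,1]^d$ or has finite support, and we speak of a continuous or a finite design. We write $G(y|x)$ for the conditional and $G(y)$ for the marginal distribution function of $Y$, and $|\cdot|$ for the maximum norm on $\R^d$. Moments of functions of $x$ refer to the distribution of $X$. The constants $s\in(0,1]$, $L>1$, $L_0>0$ and $v>0$ are fixed.

The null hypothesis $\cP_0$ consists of all distributions that satisfy (\ref{hom}) for some transformation $h$, some function $g$ and some continuously distributed $\xi$, and for which $G(y|x)=P(\xi\le h(y)-g(x))$ fulfills
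\begin{equation}\label{hold}
\sup_y|G(y|x)-G(y|x')|\le L_0|x-x'|^s .
\end{equation}
Condition (\ref{hold}) prevents a rough $g$ from imitating noise. It does not depend on the scale on which $Y$ is recorded.

For the alternatives we fix the distribution function $F$ of $\eps$, with density $f>0$. After an affine change of $\Lambda$ we have $Em=0$ and $E\sigma=1$. Linear regression of $\sigma$ on $m$ then gives
\begin{equation}\label{dec}
\sigma=1+am+r,\qquad a=\frac{\Cov(m,\sigma)}{\Var(m)},\qquad Er=E[mr]=0.
\end{equation}
Let $\cP_1$ be the set of all distributions (\ref{het}) in which $\Lambda$ is any transformation, $m$ and $\sigma$ are H\"older continuous with exponent $s$ and constant $L$, and
$$\sigma\ge1/L,\qquad \Var(m)\ge v,\qquad a\ge0 .$$
The case $a\le0$ follows by reflection, see Section \ref{remarks}. We measure heteroscedasticity by a ratio that is free of units, and put
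$$\cP_1(\rho)=\{P\in\cP_1:\ \sd(\sigma)/\sd(m)\ge\rho\}.$$
The minimax power at level $\alpha\in(0,1/2)$ is
$$\beta_n(\rho)=\sup_\psi\ \inf_{P\in\cP_1(\rho)}E_P\psi ,$$
where the supremum is over all, possibly randomized, tests with $\sup_{P\in\cP_0}E_P\psi\le\alpha$. An infimum of powers over the empty set is one.

\subsection{The minimax power}

We assume the von Mises condition
\begin{equation}\label{vm}
b'(z)\to-\gamma\quad\mbox{as }z\to-\infty,\qquad\mbox{where } b=F/f .
\end{equation}
The number $\gamma\ge0$ is the extreme value index of the lower tail (de Haan and Ferreira, 2006). It is zero for the normal, logistic and Gumbel distributions, and it is $1/\nu$ for Student's $t_\nu$. Let
$$c_\gamma=\frac{2}{(1+\gamma)^{1+1/\gamma}(1+2\gamma)},\qquad c_0=\frac2e .$$

\begin{theorem}\label{main}
Assume (a1)--(a4) in Appendix A. Then, as $n\to\infty$,
$$\sup_{\rho>0}\Big|\beta_n(\rho)-\Phi\Big(\sqrt{c_\gamma\,v\,n\rho^2F(-1/\rho)}-z_{1-\alpha}\Big)\Big|\to0 .$$
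\end{theorem}

The proof is given in Appendix B. Neither the dimension nor the smoothness appears in the limit. They enter only through the condition $s>\gamma d$ in (a4), which is void when $\gamma=0$. The upper bound on the power holds at each single alternative with $\sigma=1+\rho m$ and $\Var(m)=v$, so it cannot be avoided by making $m$ and $\sigma$ smoother or parametric.

To explain the constant, define
\begin{equation}\label{V}
V(u)=u\,\frac{1-u^\gamma}{\gamma},\qquad u_*=(1+\gamma)^{-1/\gamma},
\end{equation}
with $V(u)=-u\log u$ and $u_*=1/e$ for $\gamma=0$. The function $V$ is concave, positive on $(0,1)$, negative on $(1,\infty)$, and maximal at $u_*$. Since $V'(u)=\{1-(u/u_*)^\gamma\}/\gamma$, we have
\begin{equation}\label{cgam}
c_\gamma=\int_0^{u_*}V'(u)^2\,du .
\end{equation}
When $\sigma=1+\rho m$, the dependence of $G(y|x)$ on $m(x)$ at the quantile of order $uF(-1/\rho)$ is asymptotically proportional to $V(u)$. Under (\ref{hom}) this dependence cannot change sign. The cheapest correction follows $V$ up to its maximum and then returns to zero very slowly, and (\ref{cgam}) is its cost.

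\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, let $\rho_n^*$ solve $n\rho^2F(-1/\rho)=1$.
\begin{itemize}
\item[(i)] If $\gamma=0$, then $\beta_n((1-\eta)\rho_n^*)\to\alpha$ and $\beta_n((1+\eta)\rho_n^*)\to1$ for every $\eta\in(0,1)$.
\item[(ii)] If $F=\Phi$, then $\rho_n^*\sim(2\log n)^{-1/2}$. For $\rho_n^{-2}=2\log n-3\log\log n-t$ with $t\in\R$,
$$\beta_n(\rho_n)\to\Phi(\lambda-z_{1-\alpha}),\qquad \lambda=\Big(\frac{v\,e^{t/2-1}}{2\sqrt\pi}\Big)^{1/2}.$$
\item[(iii)] For $t_\nu$-distributed errors, $\rho_n^*$ is of order $n^{-1/(2+\nu)}$.
\end{itemize}
\end{corollary}

As an illustration take normal errors, $v=1$, $\sigma=1+0.2\,m$ and $\alpha=0.05$. On a known scale the score test has noncentrality $(2nv\rho^2)^{1/2}$, which gives power $1/2$ at $n\approx34$. The formula in Theorem \ref{main} gives power $1/2$ at $n\approx3\cdot10^8$.

\section{Rank tests for the homoscedastic model}

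\subsection{The test statistics and their level}

For a continuous design, divide $[0,1]^d$ into $M=J^d$ equal cubes, called cells, where $J=\lceil(n/\log n)^{1/(2s+d)}\rceil$. For a finite design the $M$ cells are the support points. Let $N$ be the smallest number of observations in a cell and put
$$\hat\delta=\Big(\frac{\log(4(M+1)/\alpha)}{2N}\Big)^{1/2}+L_0J^{-s},$$
where the last term is omitted for a finite design. The order of $\hat\delta$ is
$$\delta_n=(\log n/n)^{s/(2s+d)}\ \mbox{ (continuous design)},\qquad \delta_n=n^{-1/2}\ \mbox{ (finite design)}.$$

Let $\hat G(\cdot|x)$ be the empirical distribution function of the responses in the cell of $x$. Let $\hat q(x)$ be the average of their ranks in the whole sample, divided by $n$. It estimates $q(x)=E[G(Y)|X=x]$. Denote by $X_{[i]}$ the covariate that belongs to the $i$th smallest response, and define
$$T_k=\frac1k\sum_{i=1}^k\Big(\hat q(X_{[i]})-\frac12\Big).$$
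Fix an integer $k_0\ge1$ and put $k_j=2^jk_0$. The test $\psi_{\alpha,k_0}$ rejects if $N>0$ and at least one of the following occurs.
\begin{itemize}
\item[(R1)] There are $x_1,x_2,x_3$ and $y_1,y_2,y_3$ such that, with indices modulo 3,
$$\hat G(y_{j+1}|x_j)-\hat G(y_j|x_{j+1})>2\hat\delta,\qquad j=1,2,3 .$$
\item[(R2)] There are $x_1,x_2$ such that $\hat G(\cdot|x_1)-\hat G(\cdot|x_2)$ takes a value above $2\hat\delta$ and a value below $-2\hat\delta$.
\item[(R3)] For some $j\ge0$ with $k_j\le n$,
$$T_{k_j}>2\hat\delta+\Big(\frac{\log(2(j+1)(j+2)/\alpha)}{2k_j}\Big)^{1/2}.$$
\end{itemize}
Rule (R1) looks for a violation of double cancellation, and (R2) looks for two conditional distribution functions that cross. Rule (R3) finds crossings that lie too far in the tail for (R2). It rejects when the very smallest responses come from covariate values at which responses are typically large. All three rules use the responses only through their ranks.

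\begin{theorem}\label{level}
Assume (a1). For all $n\ge2$, $k_0\ge1$ and $P\in\cP_0$ we have $E_P\psi_{\alpha,k_0}\le\alpha$.
\end{theorem}

\subsection{Power of the test}

With $k_0=1$ the test depends only on $\alpha$ and on the constants in (\ref{hold}).

\begin{theorem}\label{power}
Assume (a1)--(a4).
\begin{itemize}
\item[(i)] The power of $\psi_{\alpha,1}$ tends to one uniformly on $\cP_1(\rho_n)$ if
$$\frac{n\rho_n^2F(-1/\rho_n)}{\log\log(10+1/\rho_n)}\to\infty .$$
\item[(ii)] It tends to one uniformly on $\{P\in\cP_1:\|r\|_\infty\ge\epsilon_n\}$ if $\epsilon_n/\delta_n\to\infty$.
\item[(iii)] If the design is continuous and $\epsilon_n/\delta_n\to0$, then the smallest power of any level $\alpha$ test on the set in (ii) is at most $\alpha+o(1)$. This remains true if the transformation, the regression function and the error distribution are known under both hypotheses.
\end{itemize}
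\end{theorem}

For normal errors the denominator in (i) is of order $\log\log\log n$ near the boundary. Hence $\psi_{\alpha,1}$ attains the first two terms of the expansion in Corollary \ref{cor}(ii). Parts (ii) and (iii) show that, as far as rates are concerned, the unknown transformation affects only the coefficient $a$ in (\ref{dec}).

\subsection{Finite designs}

For finite designs the two sources of information give a complete description of the detectable sequences. We read $F(-1/a)$ as zero when $a=0$.

\begin{theorem}\label{finite}
Assume (a1)--(a4) with a finite design, and let $P_n\in\cP_1$ have components $a_n$ and $r_n$ in (\ref{dec}). Level $\alpha$ tests whose power at $P_n$ tends to one exist if and only if
$$n\big\{\|r_n\|_\infty^2+a_n^2F(-1/a_n)\big\}\to\infty .$$
\end{theorem}

On a known scale the alternatives $\sigma=e^{\theta m}$, $\sigma^2=1+2\theta m$ and $\sigma=1+\theta m$ are locally equivalent as $\theta\downarrow0$ (Breusch and Pagan, 1979). On an unknown scale they are not. Let $m$ take at least three values and let the errors be normal. For the first two alternatives $a\sim\theta$ and $\|r\|_\infty\asymp\theta^2$, so the detection rate is $n^{-1/4}$. For the third it is $(\log n)^{-1/2}$.

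\subsection{Remarks on the scope of the results}\label{remarks}

Alternatives with $a\le0$ are handled by applying the results to $-Y$, with (\ref{vm}) and (a4) imposed on the upper tail. Running both versions of the test at level $\alpha/2$ covers both signs.

A parametric null hypothesis need not remove the difficulty. The model $Y=\mu(X)(1+\rho\eps)$ with $\mu>0$ has $\sd(\sigma)/\sd(m)=\rho$. Conditioning on $\eps>-1/\rho$ changes it by $F(-1/\rho)$ in total variation and makes $\log Y$ homoscedastic. Any test whose null hypothesis includes this logarithmic model, as with the Box--Cox family, therefore has power at most $\alpha+nF(-1/\rho)$. For normal errors this elementary bound tends to $\alpha$ when $\rho\le(2\log n)^{-1/2}$.

The tests that attain the exact constant in Theorem \ref{main} use $F$, $\rho$, $v$ and the design distribution. We do not know whether the iterated logarithm in Theorem \ref{power}(i) is needed without this knowledge. Continuous designs with $s\le\gamma d$ are not covered.

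\section{A numerical illustration}

Neumeyer {\it et al.}\ (2016) simulate (\ref{het}) with $X$ uniform on $[0,1]$, normal errors, $m(x)=e^x+1.5$ and $\sigma(x)=1+\theta(x-1)$. The squared correlation of $m(X)$ and $\sigma(X)$ is $6(3-e)/(e-1)\approx0.984$, so nearly all the heteroscedasticity lies in the hard direction. The slope in (\ref{dec}) is $a=\theta/(e-1)$. Table \ref{tab} compares the expected number of errors below $-1/a$ with the rejection frequencies in Table 2 of the arXiv version of their paper.

\begin{table}[h]
\begin{center}
\begin{tabular}{ccccc}
\hline
$\theta$ & $a$ & $n\Phi(-1/a)$ & Kolmogorov--Smirnov & Cram\'er--von Mises\\
\hline
0.5 & 0.29 & 0.06 & 0.100 & 0.110\\
0.75 & 0.44 & 2.2 & 0.400 & 0.485\\
1 & 0.58 & 8.6 & 1.000 & 1.000\\
\hline
\end{tabular}
\caption{Expected number of observations beyond the crossing point, and reported power, for $n=200$ and $\alpha=0.05$.}\label{tab}
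\end{center}
\end{table}

The power starts to rise when such observations start to occur. This comparison is only qualitative. Their null hypothesis is the Yeo--Johnson family, the sample is small, and $\sigma$ is not bounded away from zero in the last row.

\appendix

\section{Regularity conditions}

\begin{itemize}
\item[(a1)] Either $X$ has a density on $[0,1]^d$ that is bounded away from zero and infinity, or its support is a finite subset of $[0,1]^d$.

\item[(a2)] The density $f$ is positive and continuously differentiable on $\R$, and $C_f=\sup_z(1+|z|)f(z)<\infty$. Condition (\ref{vm}) holds with $0\le\gamma<\infty$, and
$$\int f(z)\log\frac{f(z)}{cf(cz)}\,dz=O((c-1)^2)\qquad\mbox{as }c\to1 .$$

\item[(a3)] The class $\cP_1$ is not empty, and $L_0\ge C_fL^2$.

\item[(a4)] If the design is continuous, then $s>\gamma d$.
\end{itemize}
Differentiating $F((y-m)/\sigma)$ with respect to $(m,\sigma)$ shows that under (a3) every member of $\cP_1$ satisfies (\ref{hold}).

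\section{Proof of main results}

The classes $\cP_0$ and $\cP_1$ and all our tests are invariant under transformations of $Y$, so we take $\Lambda$ to be the identity. Along a sequence of alternatives we suppress the index $n$ of $m$, $\sigma$, $a$ and $r$. On $\cP_1$ we have $|m|\le L$, $1/L\le\sigma\le1+L$ and $a\le L/\sqrt v$. Uniform statements are proved by taking an arbitrary sequence of distributions and passing to subsequences. In particular we may assume, by the Arzel\`a--Ascoli theorem, that $m$ converges uniformly to some $m_\infty$. We write $Q=F^{-1}$ and, for $a>0$,
$$z_0=-1/a,\qquad p=p_a=F(z_0),\qquad b_a=b(z_0),$$
$$V_a(u)=p^{-1}\{z_0-Q(pu)\}f(Q(pu)),\qquad 0<u<1/p .$$

\subsection{Proof of Theorem \ref{main}}

Parametrize $\rho$ by $\lambda=\{c_\gamma vn\rho^2F(-1/\rho)\}^{1/2}$, which is an increasing bijection of $(0,\infty)$. The function $\beta_n$ is nondecreasing with values in $[\alpha,1]$, and $\Phi(\lambda-z_{1-\alpha})$ increases continuously from $\alpha$ to 1. It is therefore enough to prove convergence for fixed $\lambda\in(0,\infty)$. The corresponding $\rho=\rho_n$ tends to zero. We begin with the least favorable null distributions.

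\begin{lemma}\label{lf}
Let $P_n\in\cP_1$ satisfy $r=0$, $0<a\to0$ and $c_\gamma na^2p_a\Var(m)\to\lambda^2$ with $0\le\lambda<\infty$. For every $\eta>0$ there are $\tilde\lambda\in[0,(1+\eta)\lambda]$ and, for large $n$, distributions $\tilde P_n\in\cP_0$ equivalent to $P_n$, such that under $\tilde P_n^n$
$$\log\frac{dP_n^n}{d\tilde P_n^n}\stackrel{d}{\to}N(-\tilde\lambda^2/2,\tilde\lambda^2).$$
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lf}.}
Put $U=F(Y)/p$ and $t(x)=\log(1+am(x))$. By (\ref{ident}),
$$P_n(U\le u|X=x)=p\,\varphi_{t(x)}(u),\qquad \varphi_t(u)=p^{-1}F\big(z_0+e^{-t}(Q(pu)-z_0)\big).$$
We have $\partial_t\varphi_t=V_a(\varphi_t)$ and $\varphi_0(u)=u$. Thus $\varphi_t$ is the flow of the vector field $V_a$, which is positive on $(0,1)$ and negative on $(1,1/p)$. We replace it by a field that is negative everywhere.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,1/2]$ and equal to 0 on $[1,\infty)$. For fixed $K\ge2$ define
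$$D(u)=\{V(u\wedge u_*)+u/K\}\,\chi(u/K),\qquad \tilde V=V-D .$$
Since $V'(u_*)=0$, the function $\tilde V$ is continuously differentiable. It equals $-u/K$ on $(0,u_*]$ and $V$ on $[K,\infty)$. It is negative on $(0,1]$ because $V$ is maximal at $u_*$, and on $(1,\infty)$ because $V<0\le D$ there. Moreover $D'=V'1_{(0,u_*)}+O(1/K)1_{(0,K)}$, so (\ref{cgam}) gives
\begin{equation}\label{DK}
\int_0^\infty D'(u)^2\,du\to c_\gamma\qquad\mbox{as }K\to\infty .
\end{equation}
For large $n$ put
$$\tilde V_a(u)=\chi\Big(\frac u{2K}\Big)\tilde V(u)+\Big\{1-\chi\Big(\frac u{2K}\Big)\Big\}V_a(u).$$
This field is negative on $(0,1/p)$ and equals $V_a$ on $[2K,1/p)$. By Proposition \ref{tail}(i), it converges to $\tilde V$ in $C^1[0,4K]$.

Let $H(u)=-\int_1^u dw/\tilde V_a(w)$. Up to additive constants, $H(u)$ equals $K\log u$ near 0 and $\log(Q(pu)-z_0)$ near $1/p$. Hence $H$ is an increasing homeomorphism from $(0,1/p)$ onto $\R$, and the flow of $\tilde V_a$ is $\tilde\varphi_t(u)=H^{-1}(H(u)-t)$. Define $\tilde P_n$ by
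$$\tilde P_n(U\le u|X=x)=p\,\tilde\varphi_{t(x)}(u).$$
Under $\tilde P_n$ the variable $H(U)-t(X)$ has the conditional distribution function $pH^{-1}$, whatever the value of $X$. So (\ref{hom}) holds with $h(y)=H(F(y)/p)$ and $g=t$. Further,
$$p|\tilde\varphi_{t(x)}(u)-\tilde\varphi_{t(x')}(u)|\le p\|\tilde V_a\|_\infty|t(x)-t(x')|\le(1+o(1))\,C_fL\,|x-x'|^s ,$$
because $p\|\tilde V_a\|_\infty\le C_f/a+O(p)$. By (a3) and $L>1$ we have $\tilde P_n\in\cP_0$ for large $n$.

The conditional densities of $U$ are $p\varphi_t'$ and $p\tilde\varphi_t'$, where
$$\varphi_t'(u)=\exp\int_0^tV_a'(\varphi_\tau(u))\,d\tau ,$$
and similarly for $\tilde\varphi_t'$. Let $a\to0$ and $0\ne t\to0$. On $[3K,1/p)$ the two densities eventually coincide, since the trajectories stay above $2K$. On $[\epsilon,3K]$, for fixed small $\epsilon>0$, Proposition \ref{tail}(i) shows that both $\varphi_t'$ and $\tilde\varphi_t'$ tend to one and that
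$$\big(\sqrt{\varphi_t'}-\sqrt{\tilde\varphi_t'}\,\big)/t\to D'/2 ,$$
all uniformly. On $(0,\epsilon)$ we use
$$\sqrt{\varphi_t'}-1=\frac12\int_0^tV_a'(\varphi_\tau)\sqrt{\varphi_\tau'}\,d\tau .$$
Minkowski's inequality, the substitution $w=\varphi_\tau(u)$ and Proposition \ref{tail}(i) give, eventually,
$$\big\|\sqrt{\varphi_t'}-1\big\|_{L^2(0,\epsilon)}\le\frac{|t|}2\|V_a'\|_{L^2(0,2\epsilon)}\le C|t|\epsilon^{1/4}.$$
The same bound holds for $\tilde\varphi_t$.

Let $W=2\{(dP_n/d\tilde P_n)^{1/2}-1\}$, and let $\tilde E$ denote expectation under $\tilde P_n$. Since $\|t\|_\infty\to0$ and $E[t(X)^2]\sim a^2\Var(m)$, the three ranges together yield
$$n\tilde EW^2=np\,E[t(X)^2]\Big\{\int D'^2+o(1)\Big\}\to\tilde\lambda^2:=\frac{\lambda^2}{c_\gamma}\int D'^2 .$$
For fixed $c>0$ the event $\{|W|>c\}$ is eventually contained in $\{U<\epsilon\}$, which contributes at most $C\epsilon^{1/2}$ to $n\tilde EW^2$. As $\epsilon$ is arbitrary, Lindeberg's condition holds. Also $\tilde EW=-\tilde EW^2/4$, because $\tilde E(1+W/2)^2=1$. Therefore $\sum_iW_i$ converges in distribution to $N(-\tilde\lambda^2/4,\tilde\lambda^2)$, while $\sum_iW_i^2\to\tilde\lambda^2$ and $\max_i|W_i|\to0$ in probability. The log-likelihood ratio equals
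$$2\sum_i\log(1+W_i/2)=\sum_iW_i-\frac14\sum_iW_i^2+o_P(1),$$
and the lemma follows from (\ref{DK}) by taking $K$ large. \hfill$\Box$

\bigskip

\noindent{\it Upper bound on the power.}
By (a3), after scaling down if necessary, there is an admissible $m$ with $\Var(m)=v$. For large $n$ the distribution $P_n$ with $\sigma=1+\rho m$ belongs to $\cP_1(\rho)$. By Lemma \ref{lf} and Le Cam's third lemma (van der Vaart, 1998, Example 6.7), the log-likelihood ratio converges to $N(\tilde\lambda^2/2,\tilde\lambda^2)$ under $P_n^n$. The Neyman--Pearson lemma bounds the power at $P_n$ of any test with level $\alpha$ at $\tilde P_n$ by $\Phi(\tilde\lambda-z_{1-\alpha})+o(1)$. Letting $\eta\to0$ gives $\limsup\beta_n(\rho_n)\le\Phi(\lambda-z_{1-\alpha})$.

\medskip

\noindent{\it A test that attains the bound.}
Fix $\eta\in(0,\alpha/2)$ and put $\kappa=np_\rho$. Then $\kappa\rho^2v=\lambda^2/c_\gamma$, so $\kappa\to\infty$, and $\sqrt\kappa\,\delta_n\to0$ by Proposition \ref{tail}(ii). The function $V'$ is positive and decreasing on $(0,u_*)$. By (\ref{cgam}) there is thus a step function $S=\sum_{l=1}^\ell\omega_l1_{(0,u_l]}$, with $\omega_l>0$ and $0<u_1<\dots<u_\ell\le u_*$, such that
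$$\int S^2=1,\qquad \int SV'=\sum_l\omega_lV(u_l)\ge(1-\eta)\sqrt{c_\gamma}.$$
Choose $B$ such that $P(|Y|>B-L-1)\le\eta$ for all $P\in\cP_1$. Set aside one response, called $Y_0$, and compute all other quantities from the remaining observations. The loss of one observation does not affect the limits below.

Let $w^\circ(x)$ be $-Q(G(Y_0|x))$ truncated to $[-B,B]$, and let
$$w=\frac{w^\circ-Ew^\circ}{\max\{\sd(w^\circ),\sqrt v\}},$$
where the moments are taken for fixed $Y_0$. Define $\hat w$ in the same way from $\hat G$. The truncated quantile function is Lipschitz on $[0,1]$, so Proposition \ref{band}(i) gives $\|\hat w-w\|_\infty=O_P(\delta_n)$. Hence, uniformly on $\cP_0\cup\cP_1$,
\begin{equation}\label{Z}
Z:=\frac1{\sqrt\kappa}\sum_iS(i/\kappa)\,\hat w(X_{[i]})=\frac1{\sqrt\kappa}\sum_l\omega_l\sum_{i\le u_l\kappa}w(X_{[i]})+o_P(1).
\end{equation}
We reject if $Z>z_{1-\alpha+2\eta}$ or if $\psi_{\eta,\lceil\kappa\rceil}$ rejects.

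Under $\cP_0$ and given $Y_0$, the weight $w$ is a nondecreasing function of $g$. By Proposition \ref{band}(ii), the leading term in (\ref{Z}) is at most $\kappa^{-1/2}\sum_iS(i/\kappa)w(X_i')$, with independent copies $X_i'$ of $X$. This is a sum of independent centered variables of size $O(\kappa^{-1/2})$, and its variance is at most $1+o(1)$. Since $z_{1-\alpha+2\eta}>0$, the central limit theorem gives
$$\limsup_n\ \sup_{P\in\cP_0}P(Z>z_{1-\alpha+2\eta})\le\alpha-2\eta .$$
By Theorem \ref{level}, whose proof is independent of the present one, the combined test has level $\alpha$ for large $n$.

Now take any $P_n\in\cP_1(\rho_n)$. By Proposition \ref{cons}(i) and (ii) we need only consider subsequences with $\|r\|_\infty=O(\delta_n)$ and $a\to0$. From (\ref{dec}) we have $\rho\le a+\|r\|_\infty/\sqrt v$. Proposition \ref{tail}(ii), applied to $\rho$, then gives
\begin{equation}\label{arho}
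\liminf a/\rho\ge1,\qquad \liminf p_a/p_\rho\ge1 .
\end{equation}
If $p_a/p_\rho\to\infty$, then $na^2p_a$ is at least a constant multiple of $p_a/p_\rho$, while $np_a/\lceil\kappa\rceil\sim p_a/p_\rho$. In this case the power tends to one by Proposition \ref{cons}(iii).

There remains the case $p_a/p_\rho\to\tau\in[1,\infty)$. Condition on any sequence of values of $Y_0$ with $|Y_0|\le B-L-1$. For large $n$ we have $w^\circ=(m-Y_0)/\sigma$, so $w\to m_\infty/\sd(m_\infty)$ uniformly. Apply Proposition \ref{clt} with the points $u_l/\tau$. It gives
$$Z=\sqrt\kappa\,a\Big\{\sd(m_\infty)\sum_l\omega_l\,\tau V(u_l/\tau)+o_P(1)\Big\}+Z',\qquad Z'\stackrel{d}{\to}N(0,1).$$
Since $V(u)/u$ decreases, $\tau V(u_l/\tau)\ge V(u_l)$. By (\ref{arho}) the first term is therefore at least $(1-\eta)\lambda+o_P(1)$. We conclude that
$$\liminf\beta_n(\rho_n)\ge\Phi\big((1-\eta)\lambda-z_{1-\alpha+2\eta}\big)-\eta ,$$
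and we let $\eta\to0$. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor}}

If $\gamma=0$, then $b(z)/|z|\to0$ as $z\to-\infty$. Since $(\log F)'=1/b$, it follows that $F(cz)/F(z)\to0$ for every $c>1$, which gives (i). Part (ii) follows from $\Phi(-1/\rho)\sim\rho\,e^{-1/(2\rho^2)}/\sqrt{2\pi}$, and part (iii) from $F(-1/\rho)\asymp\rho^\nu$. \hfill$\Box$

\subsection{Proof of Theorem \ref{level}}

We work on the event of Proposition \ref{band}(i), which has probability at least $1-\alpha/2$. There (R1) implies $G(y_{j+1}|x_j)>G(y_j|x_{j+1})$, and hence
$$h(y_{j+1})-g(x_j)>h(y_j)-g(x_{j+1}),\qquad j=1,2,3.$$
Both sides have the same sum over $j$, so this is impossible. Rule (R2) would imply both $g(x_1)<g(x_2)$ and $g(x_1)>g(x_2)$.

The function $q$ is nondecreasing in $g$, takes values in $[0,1]$, and has mean $1/2$. By Proposition \ref{band}, on the same event,
$$T_k-2\hat\delta\le\frac1k\sum_{i\le k}\Big\{q(X_i')-\frac12\Big\}.$$
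By Hoeffding's inequality the right-hand side exceeds $c>0$ with probability at most $e^{-2kc^2}$. So (R3) adds at most $\sum_{j\ge0}\alpha/\{2(j+1)(j+2)\}=\alpha/2$ to the rejection probability. \hfill$\Box$

\subsection{Proof of Theorem \ref{power}}

Part (ii) is Proposition \ref{cons}(i). For part (i) take $P_n\in\cP_1(\rho_n)$. By Proposition \ref{cons}(i) and (ii) we may assume $\|r\|_\infty=O(\delta_n)$ and $a\to0$. Then $\rho_n\to0$, and (\ref{arho}) holds as before. Hence $A=na^2p_a$ satisfies $A/\log\log(10+1/a)\to\infty$. Since $np_a=A/a^2$, we have $\log(2+\log(np_a))=o(A)$, and Proposition \ref{cons}(iii) applies with $k_0=1$.

Part (iii) follows from the usual argument with many disjoint perturbations, cf.\ Ingster and Suslina (2003). Fix an admissible $m$ and a small $\eta>0$, and let $P_0\in\cP_0$ be the distribution with $\sigma=1$. In the $j$th cell take three tent functions supported on disjoint cubes of side $1/(3J)$. Some linear combination $r_j$ of them is orthogonal to 1 and $m$ and has $\|r_j\|_\infty=\eta\delta_n$. Its H\"older constant is $O(\eta)$, because $\delta_n\asymp J^{-s}$. For large $n$ the distributions $P_j$ with $\sigma=1+r_j$ therefore lie in the set in (ii).

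Let $R_j=dP_j^n/dP_0^n$. By (a1) and (a2),
$$E_j\log R_j\le CnJ^{-d}\eta^2\delta_n^2\le C'\eta^2\log M .$$
As $E_j(\log R_j)_-\le1$, Markov's inequality gives $P_j^n(R_j>\sqrt M)\le2C'\eta^2+o(1)$. Under $P_0^n$ and given the covariates, the variables $R_j1\{R_j\le\sqrt M\}$ are independent, with means at most 1 and variances at most $\sqrt M$. Their average $\bar R$ thus satisfies $E_0(\bar R-1)_+\le M^{-1/4}$. For any test $\psi$ with $E_0\psi\le\alpha$ we obtain
$$\frac1M\sum_{j=1}^ME_j\psi\le E_0[\psi\bar R]+2C'\eta^2+o(1)\le\alpha+2C'\eta^2+o(1).$$
Letting $\eta\to0$ completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{finite}}

If the condition holds, use $\psi_{\alpha,k_0}$ with $k_0=\max\{1,\lfloor np_a/2\rfloor\}$. Every subsequence has a further subsequence to which one of the three parts of Proposition \ref{cons} applies.

If the condition fails, then along a subsequence $n\|r\|_\infty^2$ is bounded and $na^2p_a\Var(m)$ converges. In particular $a\to0$. Let $P_n'$ be obtained from $P_n$ by setting $r=0$; it belongs to $\cP_1$ for large $n$. By (a2) the Kullback--Leibler divergence of $(P_n')^n$ from $P_n^n$ is bounded, so $(P_n')^n$ is contiguous with respect to $P_n^n$.

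We may assume that $a=0$ for all $n$ or that $a>0$ for all $n$. In the first case put $\tilde P_n=P_n'\in\cP_0$. In the second take $\tilde P_n$ from Lemma \ref{lf}; then $\tilde P_n^n$ and $(P_n')^n$ are mutually contiguous by Le Cam's first lemma (van der Vaart, 1998, Example 6.5). In both cases $\tilde P_n^n$ is contiguous with respect to $P_n^n$. A test whose power at $P_n$ tends to one would then reject $\tilde P_n$ with probability tending to one, which contradicts its level. \hfill$\Box$

\section{Auxiliary results}

\begin{proposition}\label{band}
\begin{itemize}
\item[(i)] For $P\in\cP_0\cup\cP_1$, with probability at least $1-\alpha/2$,
$$\sup_{x,y}|\hat G(y|x)-G(y|x)|\le\hat\delta\quad\mbox{and}\quad\|\hat q-q\|_\infty\le2\hat\delta ,$$
where $\hat\delta=\infty$ if $N=0$. Both suprema and $\hat\delta$ are $O_P(\delta_n)$, uniformly in $P$.
\item[(ii)] For $P\in\cP_0$ there are independent copies $X_1',\dots,X_n'$ of $X$ such that, almost surely, $\sum_{i\le k}w(X_{[i]})\le\sum_{i\le k}w(X_i')$ for every $k$ and every $w$ that is a nondecreasing function of $g$.
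\end{itemize}
\end{proposition}

\noindent{\bf Proof of Proposition \ref{band}.}
(i) Given the cells into which the covariates fall, the responses in a cell are independent and identically distributed. By (\ref{hold}), their distribution function is within $L_0J^{-s}$ of $G(\cdot|x)$ for every $x$ in the cell. In a finite design it equals $G(\cdot|x)$. By Massart (1990), the empirical distribution function of $k$ such observations deviates from its mean by more than $c$ in supremum norm with probability at most $2e^{-2kc^2}$. We apply this to the $M$ cells and to the empirical distribution function $\hat G(\cdot)$ of all responses. With probability at least $1-\alpha/2$, this gives the first bound together with $\sup_y|\hat G(y)-G(y)|\le\hat\delta$. The second bound follows from
$$\hat q(x)-q(x)=\int\{\hat G(y)-G(y)\}\,d\hat G(y|x)+\int G(y)\,d\{\hat G(y|x)-G(y|x)\}$$
and integration by parts. Finally, (a1) and the binomial Chernoff bound show that $N\ge cn/M$ with probability tending to one, for some $c>0$. Hence $\hat\delta=O_P(\delta_n)$. As $\alpha$ is arbitrary, the same holds for the two suprema.

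(ii) Let $X_i'$ be the covariate that belongs to the $i$th smallest of $\xi_1,\dots,\xi_n$. These are independent copies of $X$, because $\xi\perp X$. Let $I$ and $I'$ index the $k$ smallest responses and the $k$ smallest errors. For $i\in I\setminus I'$ and $j\in I'\setminus I$ we have $\xi_i>\xi_j$ and $g(X_i)+\xi_i<g(X_j)+\xi_j$. Hence $g(X_i)<g(X_j)$ and $w(X_i)\le w(X_j)$. The two set differences have the same size, and the claim follows. \hfill$\Box$

\begin{proposition}\label{tail}
Let $0<a\to0$.
\begin{itemize}
\item[(i)] We have $ab_a\to\gamma$. Uniformly for $u$ in compact subsets of $(0,\infty)$,
$$b(Q(pu))/b_a\to u^{-\gamma},\quad Q(pu)-z_0=O(b_a),\quad V_a(u)\to V(u),\quad V_a'(u)\to V'(u).$$
Moreover $|V_a'(u)|\le Cu^{-1/4}$ for $0<u\le1$ and small $a$.
\item[(ii)] If $\liminf na^2p_a>0$, then $\delta_n=o(a)$ and $\delta_n=o(a^2b_a)$. In that case $a'=a+O(\delta_n)$ implies $a'/a\to1$ and $p_{a'}/p_a\to1$.
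\end{itemize}
\end{proposition}

\noindent{\bf Proof of Proposition \ref{tail}.}
(i) The first claim follows by integrating (\ref{vm}). We have $Q'(u)=b(Q(u))/u$, and therefore
\begin{equation}\label{rv}
\frac{d\log b(Q(u))}{d\log u}=b'(Q(u))\to-\gamma\qquad\mbox{as }u\to0 .
\end{equation}
This gives $b(Q(pu))/b_a\to u^{-\gamma}$. Next,
$$\frac{V_a(u)}u=\frac{z_0-Q(pu)}{b(Q(pu))}=\int_u^1\frac{b(Q(pw))}{b(Q(pu))}\,\frac{dw}w\to\frac{V(u)}u ,$$
and differentiation yields $V_a'(u)=\{1-b'(Q(pu))\}V_a(u)/u-1$. The remaining local statements follow. For small $a$ we have $b'\le1/4$ on $(-\infty,z_0]$. For $u\le1$ the integral is then at most $\int_u^1(w/u)^{1/4}dw/w\le4u^{-1/4}$, which proves the bound on $V_a'$.

(ii) By (\ref{rv}), $b(Q(u))=u^{-\gamma+o(1)}$. Integrating $Q'$ and using $|Q(u)|\to\infty$, we also get $|Q(u)|=u^{-\gamma+o(1)}$. So both $a$ and $a^2b_a$ are of the form $p^{\gamma+o(1)}$. The assumption gives $p\ge n^{-1/(1+2\gamma)+o(1)}$, and hence both are at least $n^{-\gamma/(1+2\gamma)+o(1)}$. Now $\gamma/(1+2\gamma)$ is less than $1/2$, and it is less than $s/(2s+d)$ when $s>\gamma d$. This proves the first statement. It implies $a'/a\to1$ and $1/a'-1/a=o(b_a)$. Since $(\log F)'=1/b$ and $b'$ is bounded near $-\infty$, we obtain $p_{a'}/p_a\to1$. \hfill$\Box$

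\begin{proposition}\label{clt}
Let $P_n\in\cP_1$ satisfy $a\to0$, $\liminf na^2p_a>0$, $\|r\|_\infty=O(\delta_n)$ and $m\to m_\infty$ uniformly. Let $w=w_n$ be nonrandom functions with $Ew=0$ that converge uniformly to a bounded $w_\infty$. If $n_l$ are integers with $n_l/(np)\to u_l$, where $0<u_1<\dots<u_\ell$, then
$$\sum_{i\le n_l}w(X_{[i]})=npa\,\{\Cov(w_\infty,m_\infty)V(u_l)+o_P(1)\}+\sqrt{np}\,Z_{n,l},$$
where $(Z_{n,l})_{l\le\ell}$ converges to a centered normal vector with covariances $\Var(w_\infty)\min(u_l,u_{l'})$.
\end{proposition}

\noindent{\bf Proof of Proposition \ref{clt}.}
Let $y=Q(pu)$ with $u$ in a compact subset of $(0,\infty)$. By Proposition \ref{tail} we have $y-z_0=O(b_a)$, $y=O(1/a)$ and $\|r\|_\infty=o(a^2b_a)$. Hence, uniformly in $x$ and $u$,
$$\frac{y-m}\sigma-y=\frac{am(z_0-y)-yr}\sigma=am(z_0-y)+o(ab_a).$$
This displacement is $o(b_a)$. Since $f'/f=(1-b')/b$, the density changes only by a factor $1+o(1)$ over such a distance. Also $f(y)\asymp p/b_a$. It follows that
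\begin{equation}\label{exp}
G(Q(pu)|x)=p\{u+am(x)V(u)+o(a)\},\qquad G(Q(pu))=p\{u+o(a)\}.
\end{equation}

Since $np\to\infty$, the order statistics satisfy $G(Y_{(n_l)})/p\to u_l$ in probability. By (\ref{exp}), $F(Y_{(n_l)})/p\to u_l$ in probability as well. Condition on these $\ell$ order statistics, and put $Y_{(n_0)}=-\infty$ and $u_0=V(0)=0$. The observations with responses in the intervals $(Y_{(n_{l-1})},Y_{(n_l)})$ form independent random samples from the distribution of $(X,Y)$ conditioned on the respective interval. By (\ref{exp}), the covariates in the $l$th sample have the density
$$1+a\Big\{m_\infty(x)\,\frac{V(u_l)-V(u_{l-1})}{u_l-u_{l-1}}+o_P(1)\Big\}$$
with respect to the distribution of $X$, uniformly in $x$. The sum of $w$ over this sample therefore has conditional mean
$$npa\,[\Cov(w_\infty,m_\infty)\{V(u_l)-V(u_{l-1})\}+o_P(1)]$$
and conditional variance $np\{(u_l-u_{l-1})\Var(w_\infty)+o_P(1)\}$. The summands are bounded, so the central limit theorem applies conditionally. The $\ell$ observations at the endpoints contribute $O(1)=o(\sqrt{np})$. Summing over the intervals gives the assertion. \hfill$\Box$

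\begin{proposition}\label{cons}
Let $P_n\in\cP_1$, and let $k_0$ depend on $n$ in any way. The power of $\psi_{\alpha,k_0}$ at $P_n$ tends to one in each of the following cases:
\begin{itemize}
\item[(i)] $\|r\|_\infty/\delta_n\to\infty$;
\item[(ii)] $\liminf a>0$;
\item[(iii)] $a\to0$, $k_0\le np_a/2$ for large $n$, and $na^2p_a/\log\{2+\log(np_a/k_0)\}\to\infty$.
\end{itemize}
\end{proposition}

\noindent{\bf Proof of Proposition \ref{cons}.}
(i) Let $x_1$ minimize and $x_2$ maximize $m$, so that $m(x_2)-m(x_1)\ge2\sqrt v$. Let $\sigma^\circ$ be the affine function of $m$ that agrees with $\sigma$ at these two points, and let $x_3$ maximize $|\sigma-\sigma^\circ|$. The function $r$ is also the residual of $\sigma-\sigma^\circ$ after projection on 1 and $m$. Hence $\|r\|_\infty\le(2+L/\sqrt v)\|\sigma-\sigma^\circ\|_\infty$.

Write $m_j=m(x_j)$ and $\sigma_j=\sigma(x_j)$, with indices modulo 3, and put
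$$\Delta=\sum_{j=1}^3(\sigma_jm_{j+1}-\sigma_{j+1}m_j).$$
Then $|\Delta|$ is twice the area of the triangle with vertices $(m_j,\sigma_j)$, so
$$|\Delta|=(m_2-m_1)\|\sigma-\sigma^\circ\|_\infty\ge c\|r\|_\infty$$
with a constant $c>0$. After relabeling the points we have $\Delta>0$. Let $\eta=\Delta/\sum_j\sigma_j\sigma_{j+1}$ and consider the equations
$$\sigma_{j+1}y_{j+1}-\sigma_jy_j=\eta\sigma_j\sigma_{j+1}-(\sigma_jm_{j+1}-\sigma_{j+1}m_j),\qquad j=1,2,3 .$$
The right-hand sides sum to zero. So there is a solution with $y_1=0$, and it is bounded uniformly on $\cP_1$. Dividing by $\sigma_j\sigma_{j+1}$ gives
$$\frac{y_{j+1}-m_j}{\sigma_j}-\frac{y_j-m_{j+1}}{\sigma_{j+1}}=\eta .$$
As $f$ is bounded away from zero on compact sets, $G(y_{j+1}|x_j)-G(y_j|x_{j+1})\ge c'\|r\|_\infty$ for $j=1,2,3$ and some $c'>0$. By Proposition \ref{band}(i), (R1) occurs with probability tending to one.

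In view of (i) we may assume $\|r\|_\infty=O(\delta_n)$ in the other two cases.

(ii) For $y=z_0\pm1$ we have, uniformly in $x$,
$$G(y|x)=F\Big(z_0\pm\frac1{1+am(x)}\Big)+o(1).$$
Here $z_0$ is bounded, and $1+am$ is bounded away from zero and infinity. At a minimizer $x_1$ and a maximizer $x_2$ of $m$, the two differences $G(y|x_1)-G(y|x_2)$ thus have opposite signs and are bounded away from zero. So (R2) occurs with probability tending to one.

(iii) Choose $j$ with $np/4<k_j\le np/2$. Along a subsequence $k_j/(np)\to u\in[1/4,1/2]$, so $V(u)>0$. Since $\sigma\to1$ and $m\to m_\infty$ uniformly, $q$ converges uniformly to
$$q_\infty(x)=P\big(m_\infty(X)+\eps<m_\infty(x)+\eps'\big),$$
where $\eps'$ is an independent copy of $\eps$. This is a strictly increasing function of $m_\infty(x)$, so $\Cov(q_\infty,m_\infty)>0$. We apply Proposition \ref{clt} with $w=q-1/2$, together with Propositions \ref{band}(i) and \ref{tail}(ii). Since $na^2p\to\infty$, they give
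$$T_{k_j}/a\to\Cov(q_\infty,m_\infty)\,V(u)/u>0$$
in probability. Because $j\le\log_2(np/k_0)$, the critical value in (R3) is $o_P(a)$. Hence (R3) occurs with probability tending to one. \hfill$\Box$

\section*{References}

\begin{list}{}{\leftmargin=0.5cm\itemindent=-0.5cm\itemsep=0pt}
\item Bartlett, M. S. (1947). The use of transformations. {\it Biometrics} {\bf 3}, 39--52.
\item Bickel, P. J. (1978). Using residuals robustly I: tests for heteroscedasticity, nonlinearity. {\it Ann. Statist.} {\bf 6}, 266--291.
\item Box, G. E. P. and Cox, D. R. (1964). An analysis of transformations. {\it J. Roy. Statist. Soc. Ser. B} {\bf 26}, 211--252.
\item Breusch, T. S. and Pagan, A. R. (1979). A simple test for heteroscedasticity and random coefficient variation. {\it Econometrica} {\bf 47}, 1287--1294.
\item Carroll, R. J. and Ruppert, D. (1988). {\it Transformation and Weighting in Regression}. Chapman \& Hall, New York.
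\item Chiappori, P.-A., Komunjer, I. and Kristensen, D. (2015). Nonparametric identification and estimation of transformation models. {\it J. Econometrics} {\bf 188}, 22--39.
\item de Haan, L. and Ferreira, A. (2006). {\it Extreme Value Theory: An Introduction}. Springer, New York.
\item Efron, B. (1987). Better bootstrap confidence intervals. {\it J. Amer. Statist. Assoc.} {\bf 82}, 171--185.
\item Einmahl, J. H. J., de Haan, L. and Zhou, C. (2016). Statistics of heteroscedastic extremes. {\it J. Roy. Statist. Soc. Ser. B} {\bf 78}, 31--51.
\item Hu\v{s}kov\'a, M., Meintanis, S. G. and Pretorius, C. (2019). Tests for validity of the semiparametric heteroskedastic transformation model. arXiv:1901.02744.
\item Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.
\item Kloodt, N. (2020). Identification in a fully nonparametric transformation model with heteroscedasticity. arXiv:2003.05683.
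\item Kloodt, N., Neumeyer, N. and Van Keilegom, I. (2021). Specification testing in semi-parametric transformation models. {\it TEST} {\bf 30}. arXiv:1907.01223.
\item Kotekal, S. and Kundu, S. (2025). Optimal heteroskedasticity testing in nonparametric regression. {\it Ann. Statist.} {\bf 53}.
\item Levine, M. V. (1970). Transformations that render curves parallel. {\it J. Math. Psych.} {\bf 7}, 410--443.
\item Lewbel, A., Lu, X. and Su, L. (2015). Specification testing for transformation models with an application to generalized accelerated failure-time models. {\it J. Econometrics} {\bf 184}, 81--96.
\item Linton, O., Sperlich, S. and Van Keilegom, I. (2008). Estimation of a semiparametric transformation model. {\it Ann. Statist.} {\bf 36}, 686--718.
\item Luce, R. D. and Tukey, J. W. (1964). Simultaneous conjoint measurement: a new type of fundamental measurement. {\it J. Math. Psych.} {\bf 1}, 1--27.
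\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\it Ann. Probab.} {\bf 18}, 1269--1283.
\item Neumeyer, N., Noh, H. and Van Keilegom, I. (2016). Heteroscedastic semiparametric transformation models: estimation and testing for validity. {\it Statist. Sinica} {\bf 26}, 925--954. arXiv:1411.0393.
\item Sun, X., Elston, R., Morris, N. and Zhu, X. (2013). What is the significance of difference in phenotypic variability across SNP genotypes? {\it Amer. J. Hum. Genet.} {\bf 93}, 390--397.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press, Cambridge.
\end{list}

\end{document}
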